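# ADAPTING WITHOUT IDENTIFYING: SHARP REGRET FOR ESTIMATED PRIOR TILTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An Adaptive-PFN predicts for a new population of tasks by estimating a $d$-dimensional tilt of its training prior from $T$ data histories. Its known $1/T$ regret rate is asymptotic. It requires exact networks, an identified interior tilt, and a moment map of full rank. We remove these requirements by considering all history lengths together. With exact networks and tilts of log-weight spread at most $B$, a tilt drawn from a tempered likelihood has regret at most $8B/T$ at all but $9d\log(1+2\sqrt{BT})$ lengths, in expectation. This holds for every simulator, and no predictor can improve the order $d\log T$ of the count. With trained networks of excess loss $\varepsilon$ and $N$ deployment and source tasks, a second estimator fits the law of the histories at rate $d\log\log N/N+\varepsilon$. It predicts at that rate outside a polylogarithmic number of lengths. The iterated logarithm in the fitting rate is necessary.

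## 1 INTRODUCTION

Prior-Data Fitted Networks (PFNs; Müller et al., 2022) are trained on simulated tasks to imitate Bayesian prediction. The Adaptive-PFN of Anonymous (2026) splits this computation in two. One network infers a latent *semantic path* from a data history, and the other predicts given that path. An exponential tilt of the path prior can then be fitted to a deployment population while both networks stay frozen.

Theorem 1 of that paper, which we call the *source theorem*, gives regret $O_p(T^{-1}+N_0^{-1})$ from $T$ deployment histories and $N_0$ simulated tasks. The rate assumes that both networks are exact, that a vector of posterior moments identifies the tilt, and that its Jacobian has full rank at an interior point. The hidden constant depends on the conditioning of that Jacobian.

At one prescribed history length, some assumption of this kind is unavoidable. If the first $n$ rows of a task are blank and the next row reveals the path, histories of length $n$ teach nothing about the next row. However, the row that exposes a wrong tilt belongs to the fitting data at every later length. We show that such failures can therefore occur only a few times, whatever the simulator.

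This gives three results:

- **Predict without identification.** With exact networks, regret of order $1/T$ holds at all but $O(d\log T)$ history lengths. The constants are explicit and do not involve the simulator. The same estimator attains the source rate at each length where the source assumptions hold (Theorem 1).
- **Use trained networks.** A finite-sample version allows inexact networks and a finite source bank. Network error enters through the excess training loss, which need not be known (Theorem 2).
- **Match the bounds from below.** Both the $d\log T$ count and the $d\log\log T/T$ fitting rate are optimal (Theorem 3).

Appendix A discusses earlier work and the origin of the techniques. Appendix B contains the proofs.

## 2 ADAPTATION WITHOUT IDENTIFICATION

### 2.1 REGRET AT EACH HISTORY LENGTH

A simulator is a joint law $P_0$ for a path $M$ and rows $Z_i=(x_i,y_i)$, $i\ge1$, on standard Borel spaces. The rows may be dependent. Write $D_n=(Z_1,\dots,Z_n)$.

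Inputs are exogenous: given $D_n$, the query $x_{n+1}$ is independent of $M$. This includes fixed designs. We attach the known query law to each predictor, so that predicting $y_{n+1}$ and predicting $Z_{n+1}$ have the same regret.

Fix bounded features $s(M)\in\mathbb R^d$ and a set of tilts $\Theta\subset\mathbb R^d$. Define

$$A(\eta)=\log\mathbb E_0e^{\eta^\top s(M)},\qquad w_\eta(m)=e^{\eta^\top s(m)-A(\eta)},\qquad dP_\eta=w_\eta(M)\,dP_0 .$$

The *log-weight spread* $\omega(v)=\sup_m v^\top s(m)-\inf_m v^\top s(m)$ is a seminorm. We assume that

$$\sup_{\eta\in\Theta}\omega(\eta)\le B\qquad\text{for some }B\ge1. \tag{1}$$

This holds for the compact sets $\Theta$ in the source theorem.

Deployment follows $P_{\eta_*}$ for some $\eta_*\in\Theta$, with expectation $\mathbb E_*$. At length $n$, an estimator sees the prefixes $D_n^1,\dots,D_n^T$ of $T$ independent deployment tasks. It does not see their next rows.

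The frozen networks $T_1(dm\mid D_n)$ and $T_2(\cdot\mid D_n,m)$ define the tilted predictor

$$q_\eta(\cdot\mid D_n)=\frac{\int T_2(\cdot\mid D_n,m)\,e^{\eta^\top s(m)}\,T_1(dm\mid D_n)}{\int e^{\eta^\top s(m)}\,T_1(dm\mid D_n)} .$$

Let $p_\eta(\cdot\mid D_n)$ be the law of the next row under $P_\eta$. For a new task, define

$$\begin{aligned}
\mathcal R_n(\eta)&=\mathbb E_*\,\mathrm{KL}\big(p_{\eta_*}(\cdot\mid D_n)\,\|\,q_\eta(\cdot\mid D_n)\big),\\
\Delta_n(\eta)&=\mathbb E_*\,\mathrm{KL}\big(p_{\eta_*}(\cdot\mid D_n)\,\|\,p_\eta(\cdot\mid D_n)\big),\\
K_n(\eta)&=\mathrm{KL}\big(P_{\eta_*}^{D_n}\,\|\,P_\eta^{D_n}\big).
\end{aligned}$$

The first quantity is the regret of the source theorem, averaged over the query when the query is random. It equals the second when the networks are exact. The third measures the fit to the observed histories.

The chain rule, data processing, and Hoeffding's lemma give

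$$\sum_{j<n}\Delta_j(\eta)=K_n(\eta)\le\omega(\eta-\eta_*)^2/8 . \tag{2}$$

### 2.2 WHAT IDENTIFICATION PROVIDES

The identification and rank assumptions of the source theorem imply that, for some $\kappa>0$,

$$K_n(\eta)\ge\kappa\,\omega(\eta-\eta_*)^2\qquad\text{for all }\eta\in\Theta \tag{3}$$

(Appendix B.1). Without those assumptions, moment matching can fail at order $T$ different lengths.

For example, let $M=(V_1,V_2)$ be two independent fair signs, $s(M)=V_1+V_2$, and $\Theta=[0,1]$. One of the first $L=\lfloor T/400\rfloor$ rows, chosen uniformly, shows $V_1V_2$. All other rows are blank. The training posterior mean of $s$ is always zero, so moment matching makes no use of the data.

Under $P_\eta$, the product $V_1V_2$ has mean $\tanh^2\eta$. Pinsker's inequality gives

$$\Delta_n(\eta)\ge(\tanh^2\eta_*-\tanh^2\eta)^2/(2L),\qquad n<L .$$

For one of $\eta_*\in\{0,1\}$, any data-independent choice of tilts therefore has regret above $16/T$ at $L/2$ or more lengths. The next estimator reduces this count to $O(\log T)$.

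### 2.3 DRAW THE TILT FROM A TEMPERED LIKELIHOOD

Let $\Lambda_T$ be a maximal subset of $\Theta$ whose pairwise $\omega$-distances exceed $\sqrt{B/T}$. The likelihood ratio of a history is

$$r_\eta(D_n)=\frac{dP_\eta^{D_n}}{dP_0^{D_n}}=\mathbb E_0[w_\eta(M)\mid D_n].$$

It is computed from an exact $T_1$ and the training-prior normalizer $A$. At length $n$, draw $\widehat\eta_n$ from

$$\pi_n(\eta)\ \propto\ \prod_{t=1}^T r_\eta(D_n^t)^{\lambda},\qquad \eta\in\Lambda_T,\qquad\lambda=\frac1{4B}. \tag{4}$$

**Theorem 1 (Prediction without identification).** *Suppose that (1) holds and the networks are exact.*

*(a) For every simulator, every $\eta_*\in\Theta$, and every $T\ge1$,*

$$\sum_{n=0}^\infty\mathbb E\min\left\{1,\ \frac{T\,\mathcal R_n(\widehat\eta_n)}{8B}\right\}\ \le\ H:=9d\log\big(1+2\sqrt{BT}\big). \tag{5}$$

*In particular, the expected number of lengths with $\mathcal R_n(\widehat\eta_n)>8B/T$ is at most $H$.*

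*(b) At each length $n$ where (3) holds, $\mathcal R_n(\widehat\eta_n)=O_p(T^{-1})$.*

Part (b) recovers the source rate under a weaker condition. Part (a) needs no identification, rank, or interiority condition, and has two consequences by Markov's inequality.

First, outside a deterministic set of at most $H/\delta$ lengths, each length has regret at most $8B/T$ with probability at least $1-\delta$.

Second, let $n$ be uniform on any $L>H/\delta$ lengths. Then, with probability at least $1-\delta$,

$$\mathcal R_n(\widehat\eta_n)\le\frac{8BH}{\delta LT}.$$

### 2.4 ALLOW TRAINED NETWORKS AND A FINITE SOURCE BANK

Fix a maximum length $L\ge1$ and let

$$\varepsilon=\max_{0\le n\le L}\mathbb E_0\,\mathrm{KL}\big(P_0(dm,dz_{n+1}\mid D_n)\,\big\|\,T_1(dm\mid D_n)\,T_2(dz_{n+1}\mid D_n,m)\big).$$

At each length, this divergence is the sum of the two networks' excess log losses under the training prior.

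Take $N_0$ independent source tasks from $P_0$, independent of deployment, with histories $D_n^{0,i}$. Put $N=\min(T,N_0)$ and

$$\tau_0=\frac{d\log\log N+\log(L/\delta)}{N}.$$

Translate $s$ so that it vanishes at some path. This changes neither $P_\eta$ nor $q_\eta$, and ensures that $|\eta^\top s|\le B$ and $|A(\eta)|\le B$.

We score each tilt by a least-squares fit of the likelihood ratio:

$$f_{c,\eta}(D)=c\int e^{\eta^\top s(m)}\,T_1(dm\mid D),$$

$$J_n(\eta)=\min_{e^{-B}\le c\le e^B}\frac1N\sum_{i=1}^N\big\{f_{c,\eta}(D_n^{0,i})^2-2f_{c,\eta}(D_n^i)\big\}.$$

Its largest excess score so far is

$$G_n(\eta)=\max_{1\le j\le n}\Big\{J_j(\eta)-\min_{\Lambda_N}J_j\Big\}.$$

Let $b_n$ be the smallest number in $\{\tau_0,2\tau_0,4\tau_0,\dots\}$ for which

$$\mathcal V_n=\{\eta\in\Lambda_N:G_n(\eta)\le b_n\}$$

is nonempty. Order $\Lambda_N$ uniformly at random, once and independently of the data. The estimate $\widetilde\eta_n$ is the first element of $\mathcal V_n$. This rule uses neither $A$ nor $\varepsilon$.

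**Theorem 2 (Trained networks).** *Suppose that (1) holds, $N\ge16$, and $0<\delta<1$. Put $\tau=\tau_0+\varepsilon$. There is a constant $C_B$, depending only on $B$, such that the following hold together with probability at least $1-\delta$.*

*(a) At every length $1\le n\le L$,*

$$K_n(\widetilde\eta_n)\le C_B\tau,\qquad \max_{j<n}\mathcal R_j(\widetilde\eta_n)\le C_B\tau .$$

*If also $\Delta_n\le\Gamma K_n$ on $\Theta$, then $\mathcal R_n(\widetilde\eta_n)\le C_B(1+\Gamma)\tau$.*

*(b) With no further condition, $\mathcal R_n(\widetilde\eta_n)\le C_B\tau$ at all but*

$$C_B\{d\log N+\log(1/\delta)\}\log(2+N\varepsilon)$$

*of the lengths $1,\dots,L$.*

By part (a), no length is exceptional when the fitting histories are longer than the prediction history. The main controlled experiment of Anonymous (2026) has this design, fitting on 32 rows and predicting from 8. At equal lengths, (2) and (3) supply $\Gamma=1/(8\kappa)$ under the source assumptions.

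## 3 CONTROLLED LOWER BOUNDS

In this section a *predictor* is any randomized rule that maps $T$ histories of length $n$ to a conditional law for the next row. It may know the simulator and need not use a tilt. We write $\mathcal R_n$ for its regret.

**Theorem 3 (Sharpness).** *The simulators below satisfy (1) with $B=2$.*

*(a) For all $d,T\ge1$ and $\xi\ge1$, there is a simulator on which every sequence of predictors satisfies*

$$\sup_{\eta_*}\sum_n\mathbb P(\mathcal R_n>\xi/T)\ \ge\ \frac d8\left\{\frac{\log(T/d^2)}{\log(2500\,\xi)}-2\right\}.$$

*(b) There are absolute constants $c,T_0>0$ with the following property. If $T\ge\max(T_0,d^4)$, there is a simulator with $\Delta_1=K_1$ for every $\eta_*$ on which every predictor satisfies*

$$\sup_{\eta_*}\mathbb P\left(\mathcal R_1\ge c\,\frac{d\log\log T}{T}\right)\ge\frac12 .$$

Take $\xi=16$ in part (a). For $B=2$ and large $T\ge d^4$, the minimax value of the sum in (5), on the worst simulator, is then $\Theta(d\log T)$.

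Part (b) matches the sampling term of Theorem 2(a) with $L=\Gamma=1$. Even when the histories determine the prediction this well, the rate $d/T$ cannot hold at a prescribed length uniformly over simulators.

## 4 LIMITATIONS AND CONCLUSION

A frozen PFN can be adapted at the parametric rate without identifying its deployment prior. The worst-case price is $\Theta(d\log T)$ exceptional history lengths. This count is informative when the range of lengths exceeds it, and Theorem 1 does not locate the exceptions.

The guarantees concern our two estimators, whose candidate sets are exponentially large in $d$. The constant in Theorem 2 is exponential in $B$, and we do not claim that its count is optimal. The lower bounds use time-indexed rows that need not be exchangeable. As in the source rate, we assume the prior-shift model and omit Monte Carlo error in integrals against $T_1$.

## A RELATED WORK

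**Population prior estimation.** The closest result is the source theorem. We take from Anonymous (2026) the model, the tilted predictor, the regret, the spread $\omega$, and the population likelihood tempered in (4). We strengthen the rate statement of that theorem. Its stability inequality and its consistency statement for moment matching are separate results, which we do not use.

For label shift, Garg et al. (2020) bound the error of likelihood-based weights in terms of calibration error and conditioning. Cannella et al. (2026) obtain empirical-Bayes guarantees for pretrained predictors in the Poisson model. Compton et al. (2026) give optimal KL bounds for mixtures of a dictionary. Density-estimation bounds of that kind control $K_n$, whereas $\Delta_n$ concerns a row absent from the sample.

**Identification and history length.** Wei and Nguyen (2022) show that sufficiently long exchangeable sequences make finite mixtures first-order identifiable, with model-dependent thresholds and constants. Li and Yang (2026) bound the unidentifiable part of empirical-Bayes regret for binary recalibration when the law of the histories is known. Yang and Wu (2026) derive minimax rates near nonidentification from contact and inverse orders. Our bounds count the failing lengths, in finite samples and uniformly over simulators.

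**Techniques.** Tempered likelihoods are studied by Zhang (2006) and Bhattacharya et al. (2019). Telescoping a mixture likelihood is classical (Yang and Barron, 1999), as is exchanging one sample point (Bousquet and Elisseeff, 2002). Theorem 1 telescopes over rows and exchanges whole tasks, which turns an in-sample count into a bound on population regret. Its linear analogue is the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

Theorem 2 uses the ratio-fitting loss of Kanamori et al. (2009) and randomized halving (Littlestone, 1988; Maass, 1991). Its deviation bound combines offset symmetrization (Liang et al., 2015), random hyperplanes (Goemans and Williamson, 1995), and Warren's (1968) sign count. Zhang and Kileel (2023) give related covering bounds for polynomial images.

## B THEORY AND PROOFS

### B.1 REWEIGHTING, CANDIDATE SETS, AND IDENTIFICATION

**Reweighting.** A normalized tilt by $v^\top s$ changes a log density by at most $\omega(v)$. Integration preserves this bound. For $\eta,\eta'\in\Theta$, we therefore have $w_\eta,r_\eta\in[e^{-B},e^B]$ and

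$$\left|\log\frac{w_\eta}{w_{\eta'}}\right|,\quad\left|\log\frac{r_\eta}{r_{\eta'}}\right|,\quad\left|\log\frac{p_\eta(\cdot\mid D_n)}{p_{\eta'}(\cdot\mid D_n)}\right|\ \le\ \omega(\eta-\eta')\le2B. \tag{6}$$

**Candidate sets.** In a seminormed space of dimension $d$, a ball of radius $R$ contains at most $(1+2R/\gamma)^d$ points with pairwise distances above $\gamma$. This follows by comparing volumes in the quotient by the null space. Together with maximality, it gives

$$|\Lambda_T|\le(1+2\sqrt{BT})^d,\qquad \omega(\eta^\circ-\eta_*)\le\sqrt{B/T}\ \text{ for some }\eta^\circ\in\Lambda_T. \tag{7}$$

**The source assumptions imply (3).** They concern a smooth map $\psi(\eta)=\mathbb E_\eta z(D_n)$ with $z$ bounded. Full column rank gives $\|\psi(\eta)-\psi(\eta_*)\|\ge c\|\eta-\eta_*\|$ near $\eta_*$. Identification and compactness extend this to $\Theta$, with a smaller $c>0$. Pinsker's inequality bounds the left side by a multiple of $\sqrt{K_n(\eta)}$. Since $\omega$ is bounded by a multiple of the Euclidean norm, (3) follows.

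### B.2 PROOF OF THEOREM 1

**A scalar inequality.** Let $\varphi(x)=e^x-1-x$. We claim that

$$\varphi(\lambda x)\le\tfrac\lambda2\varphi(x)\qquad\text{for }|x|\le2B.$$

For $x\ge0$, the power series gives $\varphi(\lambda x)\le\lambda^2\varphi(x)$, and $\lambda\le1/4$. For $x=-y<0$, use $y^2/(2+y)\le\varphi(-y)\le y^2/2$ to obtain

$$\varphi(-\lambda y)\le\lambda^2y^2/2\le\lambda(\lambda+\lambda y/2)\varphi(-y)\le\tfrac\lambda2\varphi(-y).$$

Now let $P,Q$ be equivalent laws with $\ell=\log(dQ/dP)$ and $|\ell|\le2B$. Since $\mathbb E_Pe^\ell=1$,

$$\tfrac12\ \ge\ 1-\mathbb E_Pe^{\lambda\ell}=\mathbb E_P[\lambda\varphi(\ell)-\varphi(\lambda\ell)]\ \ge\ \frac{\mathrm{KL}(P\|Q)}{8B}. \tag{8}$$

**Telescoping over rows.** Define

$$h_n(\eta,D)=1-\int\left\{\frac{p_\eta(z\mid D)}{p_{\eta_*}(z\mid D)}\right\}^\lambda p_{\eta_*}(dz\mid D),$$

$$S_n(\eta)=\sum_{t=1}^Th_n(\eta,D_n^t),\qquad a_n(\eta)=\mathbb E_*h_n(\eta,D_n).$$

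By (6) and (8), $0\le h_n\le1/2$ and $a_n\ge\Delta_n/(8B)$. Put

$$U_n(\eta)=\prod_{t=1}^T\left\{\frac{r_\eta(D_n^t)}{r_{\eta_*}(D_n^t)}\right\}^\lambda,\qquad W_n=\frac1{|\Lambda_T|}\sum_{\eta\in\Lambda_T}U_n(\eta).$$

Then $W_0=1$ and $\pi_n\propto U_n$. Write $\pi_n[\cdot]$ for an average over $\eta\sim\pi_n$.

Given the histories of length $n$, the next rows of the $T$ tasks are independent. Hence

$$\mathbb E\left[\frac{W_{n+1}}{W_n}\,\middle|\,D_n^1,\dots,D_n^T\right]=\pi_n\Big[\prod_t\{1-h_n(\eta,D_n^t)\}\Big]\le\pi_n[e^{-S_n}].$$

The inequalities $\log x\le x-1$ and $1-e^{-S}\ge(1-e^{-1})\min(1,S)$ give

$$\mathbb E\log W_n-\mathbb E\log W_{n+1}\ge(1-e^{-1})\,\mathbb E\,\pi_n[\min(1,S_n)].$$

Keeping only the term $\eta^\circ$ in $W_n$, and using (2) and (7),

$$\mathbb E\log W_n\ge-\log|\Lambda_T|-\lambda TK_n(\eta^\circ)\ge-\log|\Lambda_T|-\tfrac1{32}.$$

Summing over $n$ yields

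$$\sum_{n\ge0}\mathbb E\,\pi_n[\min(1,S_n)]\le\frac{\log|\Lambda_T|+1/32}{1-e^{-1}}. \tag{9}$$

**Passing to a new task.** Fix $n$ and draw an independent deployment history $D'$. Let $\pi_n^{(t)}$ and $S_n^{(t)}$ be computed with $D'$ in place of $D_n^t$.

This replacement multiplies each weight in (4) by a factor in $[e^{-1/2},e^{1/2}]$, so $\pi_n^{(t)}\le e\,\pi_n$. Also, $S_n^{(t)}\le1$ implies $S_n\le3/2$. Exchanging $D'$ and $D_n^t$ therefore gives

$$\begin{aligned}
\mathbb E\,\pi_n[\mathbf 1\{S_n\le1\}\,Ta_n]
&=\sum_t\mathbb E\,\pi_n[\mathbf 1\{S_n\le1\}\,h_n(\eta,D')]\\
&=\sum_t\mathbb E\,\pi_n^{(t)}[\mathbf 1\{S_n^{(t)}\le1\}\,h_n(\eta,D_n^t)]\\
&\le e\,\mathbb E\,\pi_n[\mathbf 1\{S_n\le3/2\}\,S_n]\\
&\le\tfrac{3e}2\,\mathbb E\,\pi_n[\min(1,S_n)].
\end{aligned}$$

On $\{S_n>1\}$ we use $\min(1,Ta_n)\le\min(1,S_n)$. Adding the two cases,

$$\mathbb E\,\pi_n[\min(1,Ta_n)]\le(1+3e/2)\,\mathbb E\,\pi_n[\min(1,S_n)].$$

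Since $\mathcal R_n=\Delta_n\le8Ba_n$, (9) bounds the left side of (5) by $8.04(\log|\Lambda_T|+1/32)$. This is at most $H$, by (7) and $d\log(1+2\sqrt{BT})\ge\log3$. Part (a) follows.

**Identified lengths.** Assume (3). Write $\omega_\eta=\omega(\eta-\eta_*)$ and $\gamma=\sqrt{B/T}$. Applying (8) to the laws of $D_n$ gives

$$\mathbb EU_n(\eta)\le\exp\{-\kappa\omega_\eta^2/(8\gamma^2)\}.$$

At most $(2j+1)^d$ candidates have $\omega_\eta\le j\gamma$, so

$$\mathbb E\sum_{\eta\in\Lambda_T}\omega_\eta^2U_n(\eta)\le\gamma^2\sum_{j\ge1}j^2(2j+1)^de^{-\kappa(j-1)^2/8}=O(T^{-1}).$$

By (6) and (7),

$$\mathbb E\,U_n(\eta^\circ)^{-1/\lambda}=\big\{1+\chi^2(P_{\eta_*}^{D_n}\|P_{\eta^\circ}^{D_n})\big\}^T\le e^{T(e^\gamma-1)^2}=O(1).$$

Thus $1/U_n(\eta^\circ)=O_p(1)$. Equation (2) now gives

$$\pi_n[\mathcal R_n]\le\frac{\sum_\eta\omega_\eta^2U_n(\eta)}{8\,U_n(\eta^\circ)}=O_p(T^{-1}).$$

Markov's inequality, conditional on the data, proves (b). ∎

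### B.3 NETWORK ERROR

**Lemma 1.** *For $n\le L$ and $\eta\in\Theta$, we have $\mathcal R_n(\eta)\le2\Delta_n(\eta)+4e^{4B}\varepsilon$.*

*Proof.* Fix a history. Write $p,p',q$ for the densities of $p_{\eta_*},p_\eta,q_\eta$, and put $k=\mathrm{KL}(p'\|q)$.

**Tilting the network error.** Let $u$ and $v$ be the true and network densities of $(M,Z_{n+1})$ in the definition of $\varepsilon$. Put $W=e^{\eta^\top s}/\int e^{\eta^\top s}u$, so that $W\le e^B$, and put $c=\int Wv$.

The integrand $u\log(u/v)-u+v$ is nonnegative, and $\log c\le c-1$. Data processing gives

$$k\le\mathrm{KL}(Wu\,\|\,Wv/c)\le\int W\{u\log(u/v)-u+v\}\le e^B\,\mathrm{KL}(u\|v).$$

Since $r_{\eta_*}\le e^B$, we obtain $\mathbb E_*k\le e^{2B}\varepsilon$.

**Combining the errors.** We may assume $k<\infty$. Set $t=\sqrt{q/p'}$ and $h^2=2\int p'(1-t)$. Then $\int p'(1-t)^2\le h^2\le k$, and

$$\log(p'/q)=2(t-1-\log t)+2(1-t).$$

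The first term is nonnegative and has $p'$-integral $k-h^2$. Using $p\le e^{2B}p'$ and Cauchy–Schwarz,

$$\begin{aligned}
\int p\log(p'/q)&\le e^{2B}(k-h^2)+h^2+2\int(p-p')(1-t)\\
&\le e^{2B}k+2\sqrt{\chi^2(p\|p')\,k}.
\end{aligned}$$

The second derivative of $x\log x$ is at least $e^{-2B}$ on $(0,e^{2B}]$, so $\chi^2(p\|p')\le2e^{2B}\mathrm{KL}(p\|p')$. Therefore

$$\mathrm{KL}(p\|q)\le2\,\mathrm{KL}(p\|p')+4e^{2B}k .$$

Averaging over the history proves the lemma. ∎

### B.4 A UNIFORM DEVIATION BOUND

We use two published results.

- **Warren (1968).** For $m\ge p$, any $m$ real polynomials of degree at most $k$ in $p$ variables realize at most $(4ekm/p)^p$ sign vectors in $\{-1,1\}^m$.
- **Dudley's tail bound** (Vershynin, 2018, Theorem 8.1.6). Let $\mathcal U$ be a subset of the Euclidean unit ball with covering numbers $\mathcal N(\zeta)$, and let $\sigma$ have independent fair signs as coordinates. With probability at least $1-2e^{-x^2}$,
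$$\sup_{u\in\mathcal U}|\sigma^\top u|\le C\Big(1+x+\int_0^2\sqrt{\log\mathcal N(\zeta)}\,d\zeta\Big).$$

**Lemma 2.** *Let $g_\theta(x)$ be continuous in $\theta\in\Xi\subset\mathbb R^p$, with $|g_\theta|\le b$ and $b\ge1$. Suppose that, for each $x$, a polynomial of degree at most $k\ge1$ approximates $\theta\mapsto g_\theta(x)$ within $b/N$ on $\Xi$. Let $P_N$ be the empirical law of $N$ independent draws from $P$. For each $\alpha>0$, with probability at least $1-\delta$, all $\theta$ satisfy*

$$|(P_N-P)g_\theta|\le\alpha Pg_\theta^2+C_{b,\alpha}\frac{p\log(2k)+\log(1/\delta)}N .$$

*Proof.* **Directions of a polynomial map.** Let $v:\mathbb R^p\to\mathbb R^N$ have degree at most $k$. Let $\mathcal U$ be the set of its nonzero values, normalized to unit length. Take $Q$ points of $\mathcal U$ with pairwise distances at least $\zeta\in(0,2]$.

A uniformly random hyperplane through the origin separates two unit vectors with probability equal to their angle divided by $\pi$. For our points this is at least $\zeta/\pi$. By a union bound, some

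$$m=p+\lceil2\pi\zeta^{-1}\log Q\rceil$$

hyperplanes separate every pair and contain none of the points. Their compositions with $v$ realize $Q$ distinct sign vectors. Writing $x=(\log Q)/p$, Warren's bound gives

$$e^x\le\frac{8\pi ek}{\zeta}(1+x)\le\frac{16\pi ek}{\zeta}e^{x/2}.$$

Hence $\log\mathcal N(\zeta)\le2p\log(140k/\zeta)$. By Dudley's bound, $Y=\sup_{\mathcal U}|\sigma^\top u|$ satisfies

$$\mathbb Ee^{cY^2}\le e^{Cp\log(2k)} \tag{10}$$

for absolute constants $c,C>0$.

**Symmetrization.** Let

$$V=\sup_\theta\{|(P_N-P)g_\theta|-\alpha(P_N+P)g_\theta^2\}.$$

Introduce an independent copy of the sample using Jensen's inequality. Exchange each pair of observations at random, and separate the two samples by Cauchy–Schwarz. For $t>0$, this gives

$$\mathbb Ee^{tNV}\le\mathbb E\exp\Big(2t\sup_\theta\Big\{\Big|\sum_i\sigma_ig_\theta(X_i)\Big|-\alpha\sum_ig_\theta(X_i)^2\Big\}\Big).$$

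Given the sample, replace $(g_\theta(X_i))_i$ by its polynomial approximation $v(\theta)$. The supremum changes by at most $b+3\alpha b^2$. Moreover, $|\sigma^\top v|-\alpha\|v\|^2\le Y^2/(4\alpha)$.

Take $t=2c\alpha$. By (10) and Markov's inequality, with probability at least $1-\delta/2$,

$$V\le C_{b,\alpha}E,\qquad E=\frac{p\log(2k)+\log(1/\delta)}N. \tag{11}$$

**Removing the empirical square.** The functions $g_\theta^2$ satisfy the hypotheses with $3b^2$ and $2k$ in place of $b$ and $k$. Apply (11) to them with $\alpha=1/(2b^2)$. Since $g_\theta^4\le b^2g_\theta^2$, this gives

$$P_Ng_\theta^2\le3Pg_\theta^2+C_bE\qquad\text{for all }\theta .$$

Substituting into (11), applied to $g_\theta$ with $\alpha/4$, proves the lemma. ∎

### B.5 PROOF OF THEOREM 2

Here $C$ denotes constants depending only on $B$, and $\eta^\circ\in\Lambda_N$ is given by (7). We may assume $\varepsilon<\infty$.

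**Scores at one length.** Fix $n$, and let $\|\cdot\|$ be the norm of $L^2(P_0^{D_n})$. Put $r_*=r_{\eta_*}$ and $\widehat r_\eta=f_{e^{-A(\eta)},\eta}$. Pinsker's inequality and (6) give

$$\sup_{\eta\in\Theta}\|\widehat r_\eta-r_\eta\|^2\le e^{2B}\varepsilon/2,\qquad \|r_{\eta^\circ}-r_*\|^2\le C/N. \tag{12}$$

For a source history $D^0$ and a deployment history $D$, set $\ell_f=f(D^0)^2-2f(D)$. Its mean is $\|f-r_*\|^2-\|r_*\|^2$.

For $f=f_{c,\eta}$, define $g_{c,\eta}=\ell_f-\ell_{\widehat r_{\eta_*}}$. These functions are bounded by $C$ and satisfy

$$Pg_{c,\eta}=\|f-r_*\|^2-\|\widehat r_{\eta_*}-r_*\|^2,\qquad Pg_{c,\eta}^2\le C\big(\|f-r_*\|^2+\varepsilon\big).$$

Because $|\eta^\top s|\le B$, we can truncate the exponential series at degree $C\log N$. This approximates $g_{c,\eta}$ within $C/N$ by a polynomial of degree at most $C\log N$ in $(c,\eta)$.

Apply Lemma 2 with $p=d+1$, a small $\alpha$, and failure probability $\delta/(2L)$. With probability at least $1-\delta/2$, for all $1\le n\le L$ and all $(c,\eta)$,

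$$\tfrac12\|f_{c,\eta}-r_*\|^2-C\tau\ \le\ P_Ng_{c,\eta}\ \le\ \tfrac32\|f_{c,\eta}-r_*\|^2+C\tau. \tag{13}$$

We work on this event from now on.

**Every retained tilt fits.** Equations (12) and (13) give $G_n(\eta^\circ)\le C\tau$ for every $n$. Hence $b_n\le C\tau$.

Any $\eta\in\mathcal V_n$ then has $J_n(\eta)\le J_n(\eta^\circ)+C\tau$. For its minimizing $c$, (13) gives $\|f_{c,\eta}-r_*\|^2\le C\tau$.

Write $f_{c,\eta}=a\widehat r_\eta$, where $a\le e^{2B}$. By (12), $\|ar_\eta-r_*\|^2\le C\tau$. Both likelihood ratios have mean one, so $|a-1|\le\|ar_\eta-r_*\|$. It follows that

$$K_n(\eta)\le e^B\|r_\eta-r_*\|^2\le C\tau\qquad\text{for all }\eta\in\mathcal V_n. \tag{14}$$

Part (a) follows from (14), (2), and Lemma 1.

**The estimate rarely changes.** If $\widetilde\eta_{n+1}=\widetilde\eta_n$, then

$$\Delta_n(\widetilde\eta_n)\le K_{n+1}(\widetilde\eta_{n+1})\le C\tau,$$

and Lemma 1 gives $\mathcal R_n(\widetilde\eta_n)\le C\tau$. It remains to count the runs of consecutive lengths on which the estimate is constant.

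Condition on the data. The thresholds $b_n$ are nondecreasing and lie in $[\tau_0,C\tau]$, with $\tau_0\ge1/N$. They split the lengths into $m\le C\log(2+N\varepsilon)$ intervals of constant threshold. On each interval, the sets $\mathcal V_n$ decrease.

For one such interval, list $\Lambda_N$ so that each $\mathcal V_n$ is an initial segment. Every selected tilt is then a record minimum of the random ranks along this list. Record indicators are independent with probabilities $1,1/2,1/3,\dots$. The number $X$ of runs in the interval therefore satisfies

$$\mathbb E2^X\le\prod_{i\le|\Lambda_N|}(1+1/i)=|\Lambda_N|+1 .$$

By convexity, the total $X_{\rm tot}$ over the $m$ intervals satisfies $\mathbb E2^{X_{\rm tot}/m}\le|\Lambda_N|+1$. With conditional probability at least $1-\delta/2$,

$$X_{\rm tot}\le m\log_2\{2(|\Lambda_N|+1)/\delta\}.$$

Only the last length of a run can be exceptional. Equation (7) completes part (b). ∎

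### B.6 PROOF OF THEOREM 3(a)

Put $\rho=50\sqrt\xi$ and $k=\lfloor\log(T/d^2)/\log\rho^2\rfloor-1$. The claim is trivial if $k<1$. Otherwise $\rho^{k+1}\le\sqrt T/d$, and it suffices to prove the lower bound $dk/8$.

**The prior.** Let $M=(J,V)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$. Take $s(M)=Ve_J$ and $\Theta=[-1,1]^d$. Then

$$\mu_j:=\mathbb E_\eta[V\mathbf 1\{J=j\}]=\frac{\sinh\eta_j}{\sum_i\cosh\eta_i}.$$

Every $\mu$ in the cube $\mathcal C=[-\frac1{2d},\frac1{2d}]^d$ is attained. Indeed, the equation $S=\sum_j\sqrt{1+\mu_j^2S^2}$ has a root in $[d,2d]$ by the intermediate value theorem. We may then take $\sinh\eta_j=\mu_jS$.

**The rows.** Index $dk$ rows lexicographically by $(l,j)$, with $l\le k$ and $j\le d$. Later rows are blank. Let $a_l=\rho^{l-1-k}$.

Each task draws a hidden level $I$, independent of $M$, with $\mathbb P(I=l)=a_l$ and the remaining mass at zero. Row $(l,j)$ equals $V$ if $(I,J)=(l,j)$. Otherwise it is an independent fair sign. Relative to uniform signs, any prefix has density

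$$f_\mu(z)=1+\sum_{(l,j)\text{ in the prefix}}a_l\mu_jz_{lj}\ \in\ [\tfrac12,\tfrac32].$$

**Two close populations.** Consider predicting row $(l,j)$. Set

$$u=\frac{\rho}{a_l\sqrt{6T}}\le\frac1{2d},$$

and suppose that $\mu$ and $\mu'=\mu+ue_j$ both lie in $\mathcal C$. Their prefix laws satisfy

$$\mathrm{KL}\le\chi^2\le2u^2\sum_{l'<l}a_{l'}^2\le\frac{3u^2a_l^2}{\rho^2}=\frac1{2T}.$$

The two laws of the fitting sample are therefore within total variation $1/2$.

The conditional mean of the next row is $a_l\mu_j/f_\mu(z)$. Its change from $\mu$ to $\mu'$ is

$$\frac{a_lu\,f_{\mu-\mu_je_j}(z)}{f_\mu(z)f_{\mu'}(z)}\ge\frac{2a_lu}9 .$$

The two predictive laws are thus at least $a_lu/9$ apart in total variation at every prefix. Both prefix densities are at least $1/2$. By Pinsker's inequality, the two regrets of any fixed prediction sum to at least

$$\frac12\Big(\frac{a_lu}9\Big)^2=\frac{\rho^2}{972\,T}>\frac{2\xi}T .$$

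No prediction has regret at most $\xi/T$ under both populations. The two failure probabilities therefore sum to at least $1/2$.

**Averaging.** The points $\mu$ with $\mu,\mu+ue_j\in\mathcal C$ fill at least half of the cube. Integrating over them shows that the failure probability at row $(l,j)$, averaged over uniform $\mu\in\mathcal C$, is at least $1/8$. This averaging law is the same for all $dk$ rows. Summing over the rows proves the claim. ∎

### B.7 PROOF OF THEOREM 3(b)

Set

$$k=\lfloor\tfrac12\log_2\log T\rfloor,\qquad Q=2^k,\qquad\beta^2=\frac{dk}{400T}.$$

We arrange that each coordinate of the tilt controls $k$ separate signs.

**Interpolation.** List $\{-1,1\}^k$ as $b(0),\dots,b(Q-1)$, and put $x_l=e^{l/Q^2}$. For each $i\le k$, choose $h_i$ so that

$$\frac1Q\sum_{v=0}^{Q-1}h_i(v)\,x_l^v=\beta\,b_i(l),\qquad l=0,\dots,Q-1. \tag{15}$$

The nodes lie in $[1,e]$ and are at least $Q^{-2}$ apart. The absolute coefficients of each Lagrange basis polynomial therefore sum to at most $(4Q^2)^{Q-1}$. Hence $|h_i(v)|\le\beta(4Q^2)^Q$.

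Since $Q\le\sqrt{\log T}$ and $d\le T^{1/4}$, we have $d|h_i(v)|\le T^{-1/8+o(1)}$, uniformly in $d$. Choose $T_0$ so that $d|h_i(v)|\le1$, $\beta\le1/2$, and $k\ge32$.

**The simulator.** Let $(J,V)$ be uniform on $\{1,\dots,d\}\times\{0,\dots,Q-1\}$. Given $(J,V)$, draw a row $(j,i,\sigma)$, with $j\le d$, $i\le k$, and $\sigma=\pm1$, with probability

$$\frac{1+\sigma d\,\mathbf 1\{J=j\}\,h_i(V)}{2dk}.$$

The path consists of two independent copies $(J,V)$ and $(J',V')$, which generate $Z_1$ and $Z_2$ respectively. Take

$$s(M)=(Ve_J+V'e_{J'})/Q,\qquad\Theta=[0,1]^d .$$

The tilt factorizes, so the two rows are independent with a common law $F_\eta$. In particular, $\Delta_1=K_1$.

For a grid tilt $\eta_j=l_j/Q$, (15) gives

$$F_\eta(j,i,\sigma)=\frac{1+\sigma\beta\,b_i(l_j)/c_\eta}{2dk},\qquad c_\eta=\mathbb E_0e^{\eta_JV/Q}\in[1,e].$$

The grid thus realizes every array of $dk$ signs.

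**Testing.** By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), at least $2^{dk/8}$ arrays differ pairwise in at least $dk/8$ positions. The corresponding laws satisfy

$$\mathrm{TV}(F_\eta,F_{\eta'})\ge\frac\beta{8e},\qquad\mathrm{KL}(F_\eta\|F_{\eta'})\le\chi^2(F_\eta\|F_{\eta'})\le8\beta^2 .$$

By Fano's inequality, any rule that selects among them from $T$ observations has average error probability at least

$$1-\frac{8T\beta^2+\log2}{(dk/8)\log2}\ge\frac12 .$$

Given a prediction $q(\cdot\mid Z_1)$, let $\bar q$ be its average over uniform $Z_1$. Each grid law $F_\eta$ dominates half of the uniform law. Convexity and Pinsker's inequality give

$$\mathcal R_1\ge\tfrac12\mathrm{KL}(F_{\eta_*}\|\bar q)\ge\mathrm{TV}(F_{\eta_*},\bar q)^2 .$$

If $\mathcal R_1<\beta^2/(16e)^2$, the candidate nearest to $\bar q$ is the true one. Hence, for some $\eta_*$, with probability at least $1/2$,

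$$\mathcal R_1\ge\frac{\beta^2}{(16e)^2}\ge c\,\frac{d\log\log T}{T}. \qquad ∎$$
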